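# Smooth Greedy Approximation of Noisy Data: The Price of Unknown Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hofinger's adaptive greedy algorithm approximates noisy data without knowing the smoothness parameter $B$ of the exact function, and without ever exceeding it. We show that this combination has a price. We consider deterministic methods in an infinite-dimensional Hilbert space that know the noise level $\delta>0$ and access the dictionary through $k$ greedy searches, with ties broken arbitrarily. Suppose that one term is fixed after each search, with weight $1/k$ and coefficient at most $B$. Then the optimal worst-case excess of the squared residual over $\delta^2$ is asymptotically $\frac12B^2\ln k/k$ if $B$ is given, and exactly twice as large if it is not. A gap remains for arbitrary weights. With given $B$ the excess is at most $\frac{\pi^2}{4}B^2/k$, whereas keeping the coefficient sum below an unknown $B$ forces a strictly larger constant.

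**Keywords:** Greedy Algorithm, Data Noise, Adaptivity, Lower Bounds

**AMS Subject Classification:** 41A46, 41A65, 90C25

## 1 Introduction

Let $H$ be an infinite-dimensional real Hilbert space, let $G=-G$ be a compact set of unit vectors in $H$, and put $G_b:=b\cdot G$. A function $f\in\overline{\mathrm{co}}(G_B)$ can be approximated with error $B/\sqrt k$ by the average of $k$ elements of $G_B$, and these can be selected greedily (cf. [1, 3]). As in [6], we call $B$ the *smoothness parameter*. In applications it is usually unknown, and only data $f^\delta$ with $\|f-f^\delta\|\le\delta$ are available.

Hofinger [6] treats both difficulties at once. His algorithm keeps the equal weights, but takes the $j$th element from $G_{b_j}$, where $b_j\le B$ is estimated during the iteration. The result is therefore no less smooth than $f$. The guaranteed residual lies above $2\delta$, and this is sharp for the acceptance rule that he uses [6, Theorem 3.2 and Remark 3.3]. Two questions remain:

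1. How fast can any method of this form bring the residual down to $\delta$?
2. Is anything lost because $B$ has to be estimated from below?

To answer them we need a model. A *problem* consists of $G,B,f,f^\delta,\delta$ as above. A *search* in direction $v\in H$ returns a maximizer of $\langle v,\cdot\rangle$ over $G$. This is the same as finding an element of $G_b$ closest to $v$.

A *method* is a deterministic procedure that receives $k$, $f^\delta$ and $\delta$, and accesses $G$ only through $k$ searches in adaptively chosen directions. From the answers $g_1,\dots,g_k$ it forms $f_k=\sum_j c_jg_j$. All its guarantees must hold for every problem, whichever maximizers are returned. We call a method

- *informed* if it also receives $B$, and *adaptive* otherwise;
- *smooth* if always $\sum_j|c_j|\le B$;
- *averaging* if, directly after the $j$th search, it fixes $\tilde g_j\in\{\pm g_1,\dots,\pm g_j\}$ and a number $b_j$, such that always

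$$0\le b_j\le B\quad\text{for all } j,\qquad f_k=\frac1k\sum_{j=1}^k b_j\tilde g_j. \tag{1.1}$$

Averaging methods are smooth, and the iterates in [3, 6] have the form (1.1). For large $k$ we obtain the following values for the best constant $C_k$ in the estimate

$$\|f^\delta-f_k\|^2\le\delta^2+C_k\,\frac{B^2}{k}. \tag{1.2}$$

| | informed | adaptive |
|---|---|---|
| averaging methods | $(\frac12+o(1))\ln k$ | $(1+o(1))\ln k$ |
| all smooth methods | at most $\pi^2/4$ | between $\pi^2/4+\gamma$ and $4$ |

Here $\gamma>0$ is a small absolute constant. The lower bounds hold at every fixed noise level $\delta>0$, with finite dictionaries and $1\le B\le2$. We do not determine the last entry exactly, and the lower bounds do not cover randomized methods or a particular dictionary known in advance.

Estimates of the form (1.2) go back to Lee, Bartlett and Williamson [8], and the standard constant is $4$ (see [2, Theorems 2.3 and 2.4]). For equal weights the known upper bounds contain a logarithm (cf. [4]), whereas the usual lower bounds are of order $1/k$ (cf. [7]). A logarithmic loss from uniform averaging is known in the different setting of stochastic gradient descent [10]. We are not aware of an earlier proof that the logarithm in (1.2) is unavoidable for all search directions, nor of a separation between given and unknown $B$.

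Section 2 contains the upper bounds. In Section 3 we construct dictionaries that reveal little to a given method. They are applied to averaging methods in Section 4 and to arbitrary weights in Section 5.

## 2 Greedy Iterations with Unknown and with Given Smoothness

The first algorithm combines known ingredients: the recursion behind [6, Theorem 2.3] and [2, Theorem 2.4], and a dual lower estimate for $B$ of the kind used in [5].

---

**Algorithm 2.1:** Unknown smoothness.

Choose weights $w_j>0$, and set $W_j=w_1+\dots+w_j$ and $R_0=0$.

**for** $j:=1$ **to** $k$ **do**

Search in direction $v_j=R_{j-1}+w_jf^\delta$ to obtain $g_j$. With $0/0:=0$, set

$$b_j=\frac{\big(\langle v_j,f^\delta\rangle-\delta\|v_j\|\big)_+}{\langle v_j,g_j\rangle},\qquad R_j=v_j-w_jb_jg_j.$$

**end for**

Return $f_k=W_k^{-1}\sum_jw_jb_jg_j$.

---

**Theorem 2.1.** *In Algorithm 2.1 we have $0\le b_j\le B$ for all $j$. For $w_j=1$ it is an adaptive averaging method with $C_k\le\ln k+1$. For $w_j=j$ it is an adaptive smooth method with $C_k\le4$.*

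*Proof.* By symmetry $\langle v_j,g_j\rangle\ge0$, and

$$\langle v_j,f^\delta\rangle-\delta\|v_j\|\le\langle v_j,f\rangle\le B\langle v_j,g_j\rangle .$$

Hence $b_j$ is well defined and lies in $[0,B]$. Furthermore,

$$\begin{aligned}
\|R_j\|^2&\le\|v_j\|^2-2w_j\langle v_j,f^\delta\rangle+2w_j\delta\|v_j\|+w_j^2B^2\\
&=\|R_{j-1}\|^2-w_j^2\|f^\delta\|^2+2w_j\delta\|v_j\|+w_j^2B^2\\
&\le(\|R_{j-1}\|+w_j\delta)^2+w_j^2\big(B^2-(\|f^\delta\|-\delta)^2\big).
\end{aligned}\tag{2.1}$$

The Cauchy–Schwarz inequality now gives

$$\frac{\|R_j\|^2}{W_j}\le\frac{\|R_{j-1}\|^2}{W_{j-1}}+w_j\delta^2+\frac{w_j^2}{W_j}B^2,$$

where the first term on the right is absent for $j=1$. Since $R_k=W_k(f^\delta-f_k)$, summation yields

$$\|f^\delta-f_k\|^2\le\delta^2+\frac{B^2}{W_k}\sum_{j=1}^k\frac{w_j^2}{W_j}.$$

The sum is at most $\ln k+1$ for $w_j=1$, and at most $2k$ for $w_j=j$. □

If $B$ is given, we can do better by running the greedy iteration with *complex* weights. We work in $H+iH$, with $\|x+iy\|^2=\|x\|^2+\|y\|^2$. Let $P_0,\dots,P_k\in\mathbb C$ and $\zeta_j:=P_{j-1}-P_j\ne0$ satisfy

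$$P_0=1,\qquad \operatorname{Re}P_k=0,\qquad \operatorname{Re}\zeta_j\ge0,\qquad\operatorname{Re}(\bar\zeta_jP_j)=0. \tag{2.2}$$

---

**Algorithm 2.2:** Given smoothness.

Set $Z_0=0$.

**for** $j:=1$ **to** $k$ **do**

Search in direction $v_j=\operatorname{Re}(\bar\zeta_jZ_{j-1})+|\zeta_j|^2f^\delta$ to obtain $g_j$.

Set $Z_j=Z_{j-1}+\zeta_j(f^\delta-Bg_j)$.

**end for**

Return $f_k=\sum_j(\operatorname{Re}\zeta_j)\,Bg_j$.

---

**Lemma 2.2.** *Algorithm 2.2 is smooth, and*

$$\|f^\delta-f_k\|^2\le\delta^2+(B^2-\|f\|^2)\sum_{j=1}^k|\zeta_j|^2 .$$

*Proof.* The weights $\operatorname{Re}\zeta_j$ are nonnegative and sum to one. Put $R_j=Z_j+P_j(f^\delta-f)$. Then

$$\|R_0\|\le\delta,\qquad\operatorname{Re}R_k=f^\delta-f_k,\qquad R_j=R_{j-1}+\zeta_j(f-Bg_j).$$

By (2.2) we have $\operatorname{Re}(\bar\zeta_jP_{j-1})=|\zeta_j|^2$, and so $\operatorname{Re}(\bar\zeta_jR_{j-1})=v_j-|\zeta_j|^2f$. Expanding the square gives

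$$\|R_j\|^2-\|R_{j-1}\|^2=2\langle v_j,f-Bg_j\rangle+|\zeta_j|^2(B^2-\|f\|^2). \tag{2.3}$$

The scalar product is nonpositive by the choice of $g_j$. Summing over $j$ completes the proof. □

**Theorem 2.3.** *There is an informed averaging method with $C_k\le\frac12\ln k+3$, and an informed smooth method with $C_k\le\pi^2/4$.*

*Proof.* For the first claim take $P_j=X_j+iY_j$, where $X_j=1-j/k$, $Y_0=0$, and $d_j:=Y_j-Y_{j-1}\ge0$ is determined by $d_jY_j=X_j/k$. Then (2.2) holds with $\zeta_j=1/k-id_j$, and $d_k=0$. Since $d_j\le Y_j$,

$$Y_j^2-Y_{j-1}^2=2X_j/k-d_j^2\ge X_j/k. \tag{2.4}$$

As $X_j$ decreases, we get $Y_j^2\ge jX_j/k$, and thus $d_j^2\le X_j/(jk)$. Inserting this in (2.4) gives $Y_j^2\ge(2j-\ell_j)X_j/k$, where $\ell_j=\sum_{m\le j}1/m\le j$. Therefore

$$kd_j^2\le\frac1{2j-\ell_j}\le\frac1{2j}+\frac{\ell_j}{2j^2}.$$

Because $\sum_j\ell_j/j^2<3$, we conclude that $k\sum_j|\zeta_j|^2\le\frac12\ln k+3$.

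For the second claim take $P_j=(e^{i\vartheta}\cos\vartheta)^j$ with $\vartheta=\pi/(2k)$. Then $\zeta_j=-ie^{ij\vartheta}\sin\vartheta\cos^{j-1}\vartheta$. Hence (2.2) holds, and $\sum_j|\zeta_j|^2\le k\vartheta^2=\pi^2/(4k)$. □

The second choice produces sine-shaped weights. Such weights, with the constant $\pi^2/8$, also occur in the analysis of the subgradient method by Zhu, Zhang and Xia [12]. Here this bound serves as the benchmark for Section 5.

**Remark 2.4.** These upper bounds require $B$ only because the result must be smooth and the data are noisy.

- Replace $Bg_j$ in Algorithm 2.2 by $b_jg_j$, with $b_j=\langle v_j,g_j\rangle/|\zeta_j|^2$. This value minimizes the right-hand side of (2.3) as a function of $B$. The estimate of Lemma 2.2 therefore persists without knowledge of $B$, but $b_j$ may exceed $B$.
- For $\delta=0$ and $w_j=1$, estimate (2.1) gives $\|f-f_k\|^2\le(B^2-\|f\|^2)/k$. Thus Algorithm 2.1 matches the classical informed bound.

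## 3 Construction of Unfavorable Dictionaries

We build $G$ while the method runs, following the resisting-oracle principle of [9]. The elements share a path with orthogonal increments. Chains of this kind are used by Weibel, Gaillard, Koolen and Taylor [11] for regret bounds in online learning. What we add is that the chain also leaves the value of $B$ undecided.

Fix a finite-dimensional space $E$ containing $f^\delta$, and one or two *types*. A type is a pair $(z,\beta)$ with $z\in E$ and $\beta\ge1$. Set $p_1=0$. The $j$th search, in direction $v_j$, is treated as follows.

1. Choose a unit vector $e_j$ orthogonal to $E$, to $e_1,\dots,e_{j-1}$ and to $v_1,\dots,v_j$.
2. Let $(z_j,\beta_j)$ be a type that maximizes $|\langle v_j,z+p_j\rangle|/\beta$. We call it the type of step $j$. Set
$$u_j=(z_j+p_j+\sigma_je_j)/\beta_j,$$
where $\sigma_j>0$ is such that $\|u_j\|=1$.
3. Return a maximizer of $\langle v_j,\cdot\rangle$ among $\pm u_1,\dots,\pm u_j$.
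4. Choose $a_j\ge0$ and set $p_{j+1}=p_j+a_je_j$.

After the last step put $p=p_{k+1}$. Choose a *final type* $(z,\beta)$ and a unit vector $e_{k+1}$ orthogonal to $E$ and to all $e_j$ and $v_j$. Define unit vectors $u_\pm=(z+p\pm\sigma_{k+1}e_{k+1})/\beta$ and

$$G=\{\pm u_1,\dots,\pm u_k,\pm u_+,\pm u_-\}.$$

The normalizations are possible if $\|z\|^2+\|p\|^2<1$ for all types, which will always be the case.

**Lemma 3.1.** *Every answer is a valid result of a search in $G$, and $z+p\in\mathrm{co}(G_\beta)$ for the final type. The first $j$ answers do not depend on $a_j,\dots,a_k$ or on the final type.*

*Proof.* The vectors $e_j,\dots,e_{k+1}$ are orthogonal to $v_j$. For $l\ge j$ we therefore have

$$|\langle v_j,u_l\rangle|=|\langle v_j,z_l+p_j\rangle|/\beta_l\le|\langle v_j,u_j\rangle|,$$

and the same holds for $u_\pm$. Hence the maximum over $G$ is attained among $\pm u_1,\dots,\pm u_j$. Next, $z+p=\beta(u_++u_-)/2$. The last claim follows from the order of the construction. □

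## 4 Sharp Lower Bounds for Averaging Methods

Two losses accumulate in (1.1). The elements found early are slightly worse than those found later. In addition, an adaptive method must use early coefficients that turn out to be too small. Both losses are of order $1/j$ in step $j$.

**Theorem 4.1.** *Let $\delta,\varepsilon>0$ and let $k\ge k_0(\delta,\varepsilon)$. For every averaging method there is a problem with noise level $\delta$, finite $G$ and $1\le B\le1+\varepsilon$, together with valid answers to the searches, such that*

$$\|f^\delta-f_k\|^2\ge\delta^2+(c-\varepsilon)B^2\,\frac{\ln k}{k}.$$

*Here $c=\frac12$ if the method is informed, and $c=1$ if it is adaptive.*

*Proof.* **The problem.** Fix $\kappa,\eta\in(0,1)$, put $\sigma=\sqrt{1-\kappa^2}$, and fix $0<\alpha<\sigma$. With a unit vector $e_0$, we use the construction of Section 3 with the single type $(\kappa e_0,1)$ and

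$$f^\delta=(\kappa+\delta)e_0,\qquad a_j=\frac{\alpha}{n+j}.$$

The integer $n$ will be large, but independent of $k$. Write $A_j=\|p_j\|^2$, $A=\|p\|^2\le1/n$ and $T_j=A-A_j$. Then

$$\alpha^2\Big(\frac1{n+j}-\frac1{n+k+1}\Big)\le T_j\le\frac{\alpha^2}{n+j-1}. \tag{4.1}$$

By the implicit function theorem, the equation

$$(\kappa+\delta-b\kappa)^2+b^2t=\delta^2 \tag{4.2}$$

has a smooth solution $b(t)$ near $t=0$, with $b(0)=1$ and $b'(0)=1/(2\kappa\delta)$. Set $B=b(A)$ and $f=B(\kappa e_0+p)$. Then $f\in\mathrm{co}(G_B)$ by Lemma 3.1, and $r:=f^\delta-f$ has norm $\delta$. The value of $B$ is fixed before the run, so it can be handed to an informed method.

**The loss from early elements.** Put $\mu=\langle r,\kappa e_0+p\rangle$. Since $\langle r,e_i\rangle=-Ba_i$ for $1\le i\le k$,

$$\langle r,f\rangle=B\mu,\qquad\langle r,u_i\rangle=\mu-B(\sigma_ia_i-T_i).$$

As $n\to\infty$ we have $B\to1$, $\mu\to\kappa\delta$ and $\sigma_i\to\sigma$, uniformly in $i$ and $k$. Using (4.1) and the mean value theorem, we can fix $n$ such that for all $k$ and all $i,j\le k$ we have $1\le b(A_j)\le B\le1+\eta$ and

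$$0<\langle r,u_i\rangle\le\mu-(1-\eta)\frac{\alpha(\sigma-\alpha)}{n+i}, \tag{4.3}$$

$$2\mu\big(B-b(A_j)\big)\ge(1-\eta)T_j. \tag{4.4}$$

Suppose that $b_j\le\bar b_j$ for some $\bar b_j\in[1,B]$. Since $\tilde g_j\in\{\pm u_1,\dots,\pm u_j\}$, estimate (4.3) gives

$$\langle r,f-b_j\tilde g_j\rangle\ge\mu(B-\bar b_j)+(1-\eta)\frac{\alpha(\sigma-\alpha)}{n+j}.$$

We also have $\|f^\delta-f_k\|^2\ge\delta^2+2\langle r,f-f_k\rangle$. With $S=\sum_{j\le k}1/(n+j)$, it follows that

$$k\big(\|f^\delta-f_k\|^2-\delta^2\big)\ge2(1-\eta)\alpha(\sigma-\alpha)S+2\mu\sum_{j=1}^k(B-\bar b_j). \tag{4.5}$$

For an informed method take $\bar b_j=B$ and $\alpha=\sigma/2$. The right-hand side of (4.5) becomes $\frac12(1-\eta)\sigma^2S$.

**The loss from early coefficients.** Now let the method be adaptive, and fix $j$. Consider the alternative construction with $a_j=\dots=a_k=0$. By Lemma 3.1 and (4.2), it gives a problem with exact function $b(A_j)(\kappa e_0+p_j)$ and smoothness parameter $b(A_j)$. The data and the first $j$ answers are unchanged, so the method chooses the same $b_j$. Condition (1.1) for the alternative problem forces $b_j\le b(A_j)$.

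We may thus take $\bar b_j=b(A_j)$. By (4.1) and (4.4), the right-hand side of (4.5) is at least

$$(1-\eta)\big(\alpha(2\sigma-\alpha)S-1\big).$$

In both cases choose $\kappa$ and $\eta$ small, and in the adaptive case choose $\alpha$ close to $\sigma$. Since $B\le1+\eta$ and $S/\ln k\to1$, the claim follows. □

Together with Theorems 2.1 and 2.3, this proves the first row of the table.

**Remark 4.2.** A bounded number $m$ of searches per term does not remove the logarithm. Run the construction for $mk$ searches. The $j$th term is then fixed after search $mj$, and $S$ is replaced by $\sum_{j\le k}1/(n+mj)$. The lower bounds follow with $c/m$ in place of $c$.

**Remark 4.3.** The classical rule of [3], which searches in direction $v_j=jf^\delta-B\sum_{i<j}g_i$, does not reach the constant $\frac12$ on general bounded dictionaries, although it uses $B$. The following dictionary is neither symmetric nor compact, but it serves for all $k$ and produces no ties.

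Let $e_0,e_1,\dots,e_1',e_2',\dots$ be orthonormal, let $0<2c^2<1$, and put $f^\delta=\delta e_0$ with $\delta>0$. Define unit vectors

$$g_1=ce_1+d_1e_1',\qquad g_j=-t_je_0+c(e_j-e_{j-1})+d_je_j'\quad(j\ge2),$$

where $t_1=0$, $\tau_j=j\delta+\sum_{i<j}t_i$ and $t_j=\min\{c^2/\tau_j,\sqrt{1-2c^2}\}$ for $j\ge2$. Since $g_j\to0$ weakly, we may take $f=0$ and $B=1$.

The first search returns $g_1$. If $g_1,\dots,g_{j-1}$ have been selected, then

$$v_j=\tau_je_0-ce_{j-1}-\sum_{i<j}d_ie_i'.$$

Hence $\langle v_j,g_j\rangle=c^2-\tau_jt_j\ge0$, while $\langle v_j,g_l\rangle<0$ for all $l\ne j$. So $g_j$ is selected next. Finally, $t_j\sim c^2/(j\delta)$ gives

$$\|f^\delta-f_k\|^2\ge\Big(\delta+\frac1k\sum_{j\le k}t_j\Big)^2=\delta^2+(2c^2+o(1))\frac{\ln k}{k},$$

and $2c^2$ may be arbitrarily close to $1$.

## 5 A Lower Bound for Arbitrary Weights

A general method may choose all coefficients at the end, so the argument of Section 4 no longer applies. Instead we offer two types of elements, one cheap and one expensive but slightly better. If the method collects many expensive elements, we make $B$ too small to pay for them. Otherwise we make $B$ larger, and the method has spent its searches on inferior elements.

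We first prepare the profiles for the two cases. Let $s_1=\pi/6$, $s_2=\pi/4$ and $T=\int_{s_2}^{\pi/2}\cot^2s\,ds$. For $\chi\ge0$ put $\Delta_\chi=(2\chi+\chi^2)T$, and define on $(0,\pi/2]$

$$\varphi_\chi(s)=\begin{cases}\cot s,&s\le s_2,\\(1+\chi)\cot s,&s>s_2,\end{cases}$$

$$\omega_\chi(s)=\frac1{\sin s}\cdot\begin{cases}1,&s\le s_1,\\ 1-\frac12\Delta_\chi\sin s_1,&s_1<s\le s_2,\\ \big(1+\frac12\Delta_\chi(\sin s_2-\sin s_1)\big)\big(\frac{\sin s_2}{\sin s}\big)^{\chi},&s>s_2.\end{cases}$$

Let $\Omega_\chi=\omega_\chi+\frac12\Delta_\chi\mathbf 1_{(s_1,s_2]}$. This function is continuous, and $\Omega_\chi'=-\varphi_\chi\omega_\chi$ on each of the three intervals. Thus for $0<s_0<s_1$,

$$\Omega_\chi(s)+\int_{s_0}^s\varphi_\chi\omega_\chi=\frac1{\sin s_0}. \tag{5.1}$$

For small $\chi$ we have $\omega_\chi>0$, and hence $0<\Omega_\chi\le\Omega_\chi(s_1)=2$ on $[s_1,\pi/2]$.

**Lemma 5.1.** *For all sufficiently small $\chi>0$,*

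$$\Gamma(\chi):=\int_{s_1}^{\pi/2}(\omega_0^2-\omega_\chi^2)\,ds-\Delta_\chi>0 .$$

*Proof.* Clearly $\Gamma(0)=0$. Integration by parts gives

$$\int_{s_2}^{\pi/2}\frac{\ln(\sin s/\sin s_2)}{\sin^2s}\,ds=T.$$

Therefore

$$\begin{aligned}\Gamma'(0)&=2T\sin s_1(\cot s_1-\cot s_2)-2T(\sin s_2-\sin s_1)\cot s_2+2T-2T\\&=2T(\cos s_1-\cos s_2)>0.\qquad\square\end{aligned}$$

The resulting lower bound even tolerates a small overestimation of $B$.

**Theorem 5.2.** *There is an absolute constant $\gamma>0$ with the following property. Let $\delta>0$ and $k\ge k_0(\delta)$, and consider an adaptive method that always satisfies $\sum_j|c_j|\le(1+\gamma)B$. Then there is a problem with noise level $\delta$, finite $G$ and $1\le B\le2$, together with valid answers to the searches, such that*

$$\|f^\delta-f_k\|^2\ge\delta^2+\Big(\frac{\pi^2}4+\gamma\Big)\frac{B^2}k .$$

*Proof.* Fix $\xi>0$ with $\omega_\xi>0$ and $0<\Gamma(\xi)<1$, and put $s_0=\Gamma(\xi)/8$. Let $\kappa\in(0,\frac12]$ be chosen later, and assume $\sum_j|c_j|\le(1+\kappa^2)B$. Throughout, $k$ is large in dependence on $\delta$ and $\kappa$. The constant $C$ and the constants in $\mathcal O(\cdot)$ are absolute.

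**The two types.** Put

$$N=\Big\lceil k\,\frac{\pi/2-s_0}{\pi/2+s_0}\Big\rceil,\qquad M=k-N,\qquad h=\frac{\pi/2-s_0}N .$$

Then $Mh\le2s_0$ and $kh\to\pi/2+s_0$. For $\chi\in\{0,\xi\}$ define

$$\theta_\chi=\int_{s_0}^{\pi/2}\varphi_\chi^2=\cot s_0-\frac\pi2+s_0+\Delta_\chi,$$

$$Q_\chi=h^2\sum_{i=1}^N\varphi_\chi(s_0+ih)^2,\qquad\nu_\chi=\delta-\sqrt{\delta^2-Q_\chi}.$$

By convergence of Riemann sums,

$$2\delta\nu_\chi=Q_\chi+\nu_\chi^2=h(\theta_\chi+\mathcal O(\kappa)).$$

With orthonormal vectors $e_0,e'$, take $f^\delta=\kappa e_0+\delta e'$ and the types

$$\text{cheap: }(\kappa e_0+\nu_0e',\,1),\qquad\text{expensive: }(\kappa e_0+\nu_\xi e',\,1+\kappa).$$

In the construction of Section 3 we will then have $\sigma_j=1+\mathcal O(\kappa)$.

**The choice of $a_j$.** We keep a clock, starting at $t_0=s_0$. Step $j$ is *idle* in either of two situations:

- $t_{j-1}=\pi/2$;
- the step is expensive, $t_{j-1}+h\in(s_1,s_2]$, and fewer than $M$ earlier steps were idle.

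In an idle step we set $t_j=t_{j-1}$ and $a_j=0$. Every other step is *active*, and there we set $t_j=t_{j-1}+h$ and $a_j=h\varphi_\chi(t_j)$.

The value of $\chi$ is first needed when the clock passes $s_2$. At that moment we choose $\chi=0$ if $M$ steps have been idle, and $\chi=\xi$ otherwise. In total there are exactly $N$ active and $M$ idle steps. Moreover:

- If $\chi=0$, every idle step is expensive. We take the cheap final type and $B=1$.
- If $\chi=\xi$, every active step with $t_j\in(s_1,s_2]$ is cheap. We take the expensive final type and $B=1+\kappa$.

In both cases $\|p\|^2=Q_\chi$. Hence $f=\kappa e_0+\nu_\chi e'+p$ lies in $\mathrm{co}(G_B)$ and satisfies $\|f^\delta-f\|=\delta$.

**A test vector.** Define $q=\sum_{j=1}^kq_je_j$ as follows. In active steps, $q_j=h\omega_\chi(t_j)$. In idle steps, $q_j=0$ if $\chi=0$, and $q_j=h\Omega_\xi(t_j)$ if $\chi=\xi$. Set

$$L_j=2\langle q,p_j\rangle+2\sigma_jq_j-2\delta\langle z_j,e'\rangle .$$

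Uniformly in $j$ we have

$$\langle q,p_j\rangle=h\Big(\int_{s_0}^{t_j}\varphi_\chi\omega_\chi+\mathcal O(\kappa)\Big).$$

By (5.1) there is therefore a number

$$L=h\Big(\frac2{\sin s_0}-\theta_\chi-\mathcal O(\kappa)\Big)$$

such that

$$L_j\ge L\quad\text{for all cheap } j \text{ if }\chi=0,\qquad L_j\ge L\quad\text{for all } j\text{ if }\chi=\xi. \tag{5.2}$$

Indeed, for $\chi=0$ all cheap steps are active. For $\chi=\xi$ we have $q_j=h\Omega_\xi(t_j)$, except in active steps with $t_j\in(s_1,s_2]$. There $2q_j$ is smaller by $h\Delta_\xi$. This is compensated because these steps are cheap and $\theta_0=\theta_\xi-\Delta_\xi$. In both cases, $|L|\le Ch$ and $|L_j|\le Ch$ for all $j$.

Next we estimate $\|q\|^2$. Up to $\mathcal O(\kappa h)$, the active steps contribute

$$h\int_{s_0}^{\pi/2}\omega_\chi^2=h\big(\cot s_0-\Delta_\chi-\Gamma(\chi)\big).$$

The idle steps contribute nothing if $\chi=0$. If $\chi=\xi$, we use that they have $t_j>s_1-h$. Up to $\mathcal O(\kappa h)$ they then contribute at most $4Mh^2\le8s_0h=h\Gamma(\xi)$. Thus $\|q\|^2\le h(\cot s_0-\Delta_\chi+\mathcal O(\kappa))$ in both cases, and

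$$L-\|q\|^2\ge h\Big(2\tan\frac{s_0}2-s_0+\frac\pi2-\mathcal O(\kappa)\Big)\ge h\Big(\frac\pi2-\mathcal O(\kappa)\Big). \tag{5.3}$$

**The residual.** Let $w=\delta e'+(\tau/\kappa)e_0-q$, where $2\tau=3Ch/\kappa$ if $\chi=0$, and $2\tau=Ch$ if $\chi=\xi$. We claim that

$$0\le2\langle w,u_j\rangle=\frac{2\tau-L_j}{\beta_j}\le2\tau-L\qquad\text{for all } j\le k. \tag{5.4}$$

The lower bound follows from $2\tau\ge Ch$. The upper bound follows from (5.2), except for expensive steps in the case $\chi=0$. For those we use

$$\frac{2\tau+Ch}{1+\kappa}\le2\tau-Ch\le2\tau-L .$$

Every answer belongs to $\{\pm u_1,\dots,\pm u_k\}$, so (5.4) gives

$$2\langle w,f_k\rangle\le(1+\kappa^2)B(2\tau-L)\le2\tau-L+\mathcal O(\kappa h).$$

For the last inequality, note that either $B=1$ and $2\tau-L=\mathcal O(h/\kappa)$, or $B=1+\kappa$ and $2\tau-L=\mathcal O(h)$. It follows that

$$\begin{aligned}\|f^\delta-f_k\|^2&\ge2\langle w,f^\delta-f_k\rangle-\|w\|^2\\&\ge\delta^2+L-\|q\|^2-\tau^2/\kappa^2-\mathcal O(\kappa h).\end{aligned}$$

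For large $k$ the term $\tau^2/\kappa^2=\mathcal O(h^2/\kappa^4)$ is at most $\kappa h$. With (5.3), $kh\to\pi/2+s_0$ and $B\le1+\kappa$, we arrive at

$$\frac k{B^2}\big(\|f^\delta-f_k\|^2-\delta^2\big)\ge\frac\pi2\Big(\frac\pi2+s_0\Big)-\mathcal O(\kappa).$$

For a sufficiently small absolute $\kappa$, the right-hand side is at least $\pi^2/4+s_0$. The theorem follows with $\gamma=\min\{s_0,\kappa^2\}$. □

Theorems 2.1, 2.3 and 5.2 give the second row of the table. By Remark 2.4, the constant $\pi^2/4$ is attainable without knowledge of $B$, and by Theorem 2.3 it is attainable without exceeding $B$. Theorem 5.2 shows that, for large $k$, no method in our model attains it under both requirements.
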